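# Noise for Fairness: Smoothed Bandwidth Allocation for Multiple Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the standard fair rules for allocating bandwidth on fixed routes, which can lose a polynomial factor in throughput, become nearly optimal when the capacities are slightly noisy. Take any network, let $N$ be its total number of flows and edges, and multiply each capacity by an independent factor $\exp(\sigma g)$, where $g$ is a standard Gaussian and $0<\sigma\le 1$. For each $\alpha\in[1,\infty]$, with high probability, the $\alpha$-fair allocation has throughput within a factor $O(\sigma^{-1}\log^{3/2}N)$ of the maximum. The max-min fair allocation achieves this ratio simultaneously for all symmetric, non-decreasing, concave utility functions that vanish at zero. Both bounds are tight up to constants for $\sigma\ge N^{-\kappa}$, where $\kappa>0$ is an absolute constant.

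The noise can also be added on purpose. If each edge independently withholds a suitably distributed fraction of its capacity, at most $\varepsilon\le 1/2$, then max-min fairness has simultaneous ratio $O(\varepsilon^{-1}\log^2N)$ with high probability. For $\varepsilon\ge N^{-\kappa}$, no i.i.d. scheme of this kind does asymptotically better.

## 1 Introduction

This paper is about the two classical rules for sharing bandwidth, max-min fairness and proportional fairness, and the $\alpha$-fair rules that lie between them. Each rule optimizes one objective and can be polynomially far from optimal for another. Cho and Goel [8] designed a new rule, based on exponential edge prices, that is logarithmically close to optimal for a large class of objectives at once.

We ask whether the classical rules already have such a guarantee when an adversary chooses the network and the routes but cannot set the capacities exactly. We find that all of them are then nearly optimal for throughput, and that max-min fairness is nearly optimal for the entire class of objectives. Under Gaussian noise that is not too small, we determine the loss up to a constant factor.

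### 1.1 Problem description

A network has $m$ edges and $n$ flows. Edge $e$ has capacity $c_e>0$, and flow $i$ has a fixed non-empty route $p_i$ of at most $d$ edges. The *size* of the network is $N=n+m$, and we assume $N\ge3$. An allocation $x\ge 0$ is feasible if $\sum_{i:e\in p_i}x_i\le c_e$ for all $e$. An edge is *saturated* if equality holds. We write $x(I)=\sum_{i\in I}x_i$.

Following [8], a utility function $U$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$. The throughput ratio and the simultaneous ratio of $x$ are

$$\tau(x)=\max_{y\text{ feasible}}\frac{\sum_i y_i}{\sum_i x_i},\qquad r(x)=\sup_{U\text{ canonical}}\ \max_{y\text{ feasible}}\frac{U(y)}{U(x)} .$$

Since throughput is canonical, $\tau(x)\le r(x)$.

For $1\le\alpha<\infty$, the *$\alpha$-fair allocation* $x^\alpha$ of Mo and Walrand [15] maximizes $\sum_i x_i^{1-\alpha}/(1-\alpha)$. For $\alpha=1$ the objective is $\sum_i\ln x_i$, which gives proportional fairness. We write $x^\infty$ for the max-min fair allocation.

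An adversary chooses the routes and nominal capacities $\bar c_e$. Under *Gaussian noise of size* $\sigma\in(0,1]$, the actual capacities are $c_e=\bar c_e\exp(\sigma g_e)$, with independent standard Gaussians $g_e$. Allocations and ratios refer to the actual capacities unless we say otherwise.

### 1.2 Motivation and related work

Consider a line of $d$ unit edges. Each edge carries one short flow, and $d$ long flows cross the whole line. Max-min fairness gives every flow $1/(d+1)$, so its throughput is below 2, while the maximum is $d$.

Bertsimas, Farias, and Trichakis [4, 5] determined how large such losses can be. When all users have the same maximum achievable utility, the worst throughput ratio is $\Theta(\sqrt n)$ for proportional fairness, $\Theta(n)$ for max-min fairness, and of order $n^{\alpha/(\alpha+1)}$ in between. Cao, Ding, and Granot [7] give tight bounds for the first two rules when the maximum utilities are unequal.

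Better allocations exist. Building on Kumar and Kleinberg [13], Goel and Meyerson [10] showed how to find $x$ with $r(x)=O(\log\rho)$. Here $\rho=\max\{n,m,R\}$, and $R$ is the ratio of the largest capacity to the smallest. Cho and Goel [8] obtained this bound with a distributed algorithm. It raises all flows together, prices each edge exponentially in its load, and stops a flow when the prices on its route add up to 1.

That stopping rule suggests our question. Suppose we read the price of an edge as the probability that the edge is already full, had its capacity been random. Then a flow stops when the *expected* number of full edges on its route reaches 1. Max-min fairness stops it when the *actual* number does. *If the capacities really are random, is plain max-min fairness simultaneously good for all canonical utility functions?*

The $\alpha$-fair rules are the usual models for the equilibria of congestion control [12, 15], so there is a companion question. *How much of their polynomial throughput loss survives a small perturbation?*

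These are questions of smoothed analysis in the sense of Spielman and Teng [17]. Smoothed guarantees with perturbed valuations are known for one-sided matching [9] and for envy-free division [1]. Buzna and Carvalho [6] compared fair throughputs on random topologies by simulation. We know of no earlier smoothed bound on the efficiency of fair bandwidth allocation.

### 1.3 Overview of results and techniques

Under Gaussian noise, for each $\alpha\in[1,\infty]$, we prove that with probability at least $1-2N^{-2}$,

$$\tau(x^\alpha)=O(\sigma^{-1}\log^{3/2}N)\qquad\text{and}\qquad r(x^\alpha)=O(d^{1/\alpha}\sigma^{-1}\log^{3/2}N).$$

The factor $d^{1/\alpha}$ is constant for $\alpha\ge\log d$, and in particular for max-min fairness. Its exponent cannot be improved. Neither bound depends on $R$. Both follow from a general theorem that requires only a one-sided condition on the joint density of the capacities.

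For $\sigma\ge N^{-\kappa}$, a single network gives $\tau(x^\alpha)=\Omega(\sigma^{-1}\log^{3/2}N)$ for all $\alpha\in[1,\infty]$, with probability at least $1/2$. Thus the worst-case gap in throughput between proportional and max-min fairness disappears under noise.

We also show that the best ratio obtainable by deliberate i.i.d. throttling of at most an $\varepsilon$ fraction of each edge is $\Theta(\varepsilon^{-1}\log^2N)$, for $N^{-\kappa}\le\varepsilon\le1/2$. When $R$ is polynomial, our ratios are larger than the $O(\log\rho)$ of the purpose-built rule in [8]. Their interest is that they hold for the classical rules.

The main difficulty is that changing one capacity can move rates in both directions throughout the network. Adding capacity can even reduce fair throughput [18]. We therefore do not follow individual rates. Instead we lower every saturated capacity slightly, by an amount that grows with its price. Monotonicity of prices makes this map injective. The map greatly expands volume wherever the saturated edges have much more capacity than the total rate of the flows that cross them. The noise density changes little by comparison, so such capacity vectors must be rare.

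Shifting noise at a bounded cost in density is a familiar idea [11], as is the use of exponential shifts to break near-ties [14]. Configuration-dependent shifts with Jacobian estimates appear in statistical mechanics [16]. Our contribution to this method is a shift driven by the dual prices, whose Jacobian measures the inefficiency of the allocation.

Section 2 collects facts about majorization and prices. Section 3 proves the upper bound. Section 4 gives the lower bounds, treats throttling, and describes two settings where noise does not help.

## 2 Background – Majorization and Prices

Let $P_k(x)$ be the sum of the $k$ smallest coordinates of $x$. We use the following result of Goel and Meyerson [10].

**Theorem 2.1** *If $x$ is feasible and $P_k(y)\le K P_k(x)$ for all $k$ and all feasible $y$, then $r(x)\le K$.*

For every $T>0$ we have $\sum_i\min\{y_i,T\}\le P_k(y)+(n-k)T$, with equality when $T$ is the $k$-th smallest coordinate of $y$. Hence the hypothesis of Theorem 2.1 holds whenever

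$$\sum_i\min\{y_i,T\}\le\sum_i\min\{Kx_i,T\}\quad\text{for all }T>0\text{ and all feasible }y. \tag{1}$$

Fix $1\le\alpha<\infty$. By the Karush–Kuhn–Tucker conditions, a feasible $x$ is $\alpha$-fair exactly when there are prices $l_e\ge0$, positive only on saturated edges, such that

$$x_i=w_i^{-1/\alpha},\qquad\text{where } w_i=\sum_{e\in p_i}l_e .$$

Define the *share* of edge $e$ as $s_e=l_e^{-1/\alpha}\in(0,\infty]$. The most expensive edge of $p_i$ has price at least $w_i/d$, so

$$x_i\le \min_{e\in p_i}s_e\le d^{1/\alpha}x_i. \tag{2}$$

We will use the known fact that $x^\alpha\to x^\infty$ as $\alpha\to\infty$. Indeed, by (2), in any limit point every flow has a saturated edge on which no flow has a larger rate. This property characterizes the max-min fair allocation [3].

The next lemma records how prices respond to capacities.

**Lemma 2.2** *Fix $1\le\alpha<\infty$.*

1. *If $l$ and $l'$ are prices for the capacities $c$ and $c'$, then $(c-c')\cdot(l-l')\le0$.*
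2. *There is an open set $\Omega$ of capacity vectors, with null complement, on which the prices are unique and smooth and their support $S$ is locally constant. On $\Omega$, the vector $l_S$ depends locally only on $c_S$, and $\partial l_S/\partial c_S=-M^{-1}$. The matrix $M$ is positive definite, and $M_{ee}=\sum_{i:e\in p_i}x_i/(\alpha w_i)$.*

**Proof:** Let $A$ be the edge–flow incidence matrix.

1. We have $c\cdot l=Ax\cdot l$ and $c\cdot l'\ge Ax\cdot l'$, and symmetrically for $c'$. Therefore
$$(c-c')\cdot(l-l')\le\sum_i(x_i-x_i')(w_i-w_i')\le0 .$$

2. Call $S$ *admissible* if it meets every route and the rows $A_S$ are linearly independent. For such an $S$, consider the map $(l,v)\mapsto c=Ax(l)+v$, where $x_i(l)=w_i^{-1/\alpha}$. Here $l\ge 0$ has support $S$, and $v\ge0$ has the complementary support. The allocation $x(l)$ is $\alpha$-fair for $c$.

   The Jacobian of this map is block triangular. Its diagonal blocks are the identity and $-M$, where $M=A_S\,\mathrm{diag}\big(x_i/(\alpha w_i)\big)A_S^{\mathsf T}$ is positive definite. The vector $c$ determines $x$, hence the saturated set $S$, and hence $l$ by linear independence. So the maps for different $S$ are diffeomorphisms onto disjoint open sets. Let $\Omega$ be their union.

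   By Carathéodory's theorem for cones, every $c$ has a price vector with admissible support $S$. If $c\notin\Omega$, then $v_e=0$ for some $e\notin S$. Such $c$ lie in finitely many smooth images of sets of dimension $m-1$. ∎

## 3 The Basic Bound and Analysis

We need only that lowering the capacities slightly does not reduce their density by much.

**Definition 3.1** *Let $\delta\ge2$. Random capacities are* $\delta$-smooth *if $z=(\ln c_e)_e$ has a density $f$, and there is a set $\mathcal G$ with $\Pr[z\in\mathcal G]\ge1-N^{-2}$ such that every $z\in\mathcal G$ satisfies:*

1. *$|z_e-\ln\bar c_e|\le N$ for all $e$;*
2. *$f(z-u)\ge f(z)\exp(-\delta\sum_e u_e)$ for all $u\in[0,1/\delta]^m$.*

The first condition is used only in a union bound. Independence is not required.

For finite $\alpha$ and $t>0$, let $B_t=\{e:s_e<t\}$, and let $I_t$ be the set of flows that use an edge of $B_t$. All edges of $B_t$ are saturated. Our aim is to bound their total capacity in terms of $x(I_t)$. We start with a determinant inequality.

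**Lemma 3.1** *If $M$ is positive definite and $D,\Gamma$ are non-negative diagonal matrices, then*
$$\det(D+\Gamma M^{-1})\ge\prod_e\big(D_{ee}+\Gamma_{ee}/M_{ee}\big).$$

**Proof:** By multilinearity in the rows, the determinant equals
$$\sum_F\ \prod_{e\notin F}D_{ee}\prod_{e\in F}\Gamma_{ee}\ \det\big((M^{-1})_{FF}\big),$$
where $F$ ranges over all index sets. The Schur complement formula gives $(M^{-1})_{FF}\succeq(M_{FF})^{-1}$. Hadamard's inequality then gives $\det((M^{-1})_{FF})\ge\prod_{e\in F}1/M_{ee}$. ∎

**Lemma 3.2** *Let the capacities be $\delta$-smooth, and let $x=x^\alpha$ with $1\le\alpha<\infty$. Fix $a,t>0$ with $t\le2Na$. The probability that $z\in\mathcal G$ and*

$$\sum_{e\in B_t}\min\{c_e,a\}>24\,\delta\ln N\cdot x(I_t)+(3+9\ln N)\,a \tag{3}$$

*is at most $N^{-9}$.*

**Proof:** Put $\Lambda=3\ln N$, and define the non-decreasing functions

$$\theta(\zeta)=\min\{1,\exp(\zeta)/a\},\qquad \psi(l)=\min\Big\{1,\max\Big\{0,\frac{\ln(t\,l^{1/\alpha})}{\Lambda}\Big\}\Big\},$$

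with $\psi(0)=0$. Write $\theta_e=\theta(z_e)=\min\{c_e,a\}/a$. For $c\in\Omega$, define

$$\Psi(z)=z-u,\qquad u_e=\theta_e\,\psi(l_e)/\delta .$$

Then $0\le u_e\le\theta_e/\delta\le1/2$, and $u_e=0$ outside $B_t$. We discard the points at which some $z_e$ or $l_e$ lies at a corner of $\theta$ or $\psi$. By Lemma 2.2 these form a null set, and $\Psi$ is smooth on the remaining open set.

*Injectivity.* The expression $\zeta-\theta(\zeta)\psi(l)/\delta$ is strictly increasing in $\zeta$ and non-increasing in $l$. Suppose that $\Psi(z)=\Psi(z')$. Then $z_e>z'_e$ forces $l_e>l'_e$, and $z_e<z'_e$ forces $l_e<l'_e$. If $z\ne z'$, this gives $(c-c')\cdot(l-l')>0$, contrary to Lemma 2.2. So $\Psi$ is injective, and a change of variables gives

$$\int f(\Psi(z))\,|\det\Psi'(z)|\,dz\le1. \tag{4}$$

*The Jacobian.* Divide the rate of each flow among its edges in proportion to their prices. Edge $e$ then receives

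$$\phi_e=\sum_{i:e\in p_i}x_i\,\frac{l_e}{w_i},\qquad\text{and}\qquad\sum_{e\in B_t}\phi_e\le x(I_t).$$

For $e\in S$ we have $\phi_e=\alpha l_eM_{ee}$.

Let $W=\{e:tN^{-3}<s_e<t\}$. The derivative $\psi'(l_e)$ is $1/(\alpha l_e\Lambda)$ on $W$ and zero elsewhere. The map $\Psi$ fixes the coordinates outside $S$. By Lemma 2.2, its Jacobian on $S$, after conjugation by $\mathrm{diag}(c_e)$, is $D+\Gamma M^{-1}$, where

$$D_{ee}=1-\theta'(z_e)\psi(l_e)/\delta\ge1-u_e,\qquad \Gamma_{ee}=c_e\theta_e\psi'(l_e)/\delta .$$

Since $1-u_e\ge\exp(-2u_e)$, Lemma 3.1 gives

$$\det\Psi'(z)\ge\exp\Big(-2\sum_eu_e\Big)\prod_{e\in W}\Big(1+\theta_e\frac{c_e}{\delta\Lambda\phi_e}\Big).$$

*Volume against density.* For $0\le\theta\le1$ and $\eta>0$,
$$\ln(1+\theta\eta)\ge\theta\ln(1+\eta)\ge\theta(3-8/\eta).$$
The last step uses $\ln\eta\ge3-\exp(2)/\eta$. We also have $\theta_e/c_e\le1/a$ and $(\delta+2)u_e\le2\theta_e$. Thus, for $z\in\mathcal G$ with $f(z)>0$,

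$$\ln\frac{f(\Psi(z))\det\Psi'(z)}{f(z)}\ \ge\ 3\sum_{e\in W}\theta_e-2\sum_{e\in B_t}\theta_e-\frac{8\delta\Lambda}{a}\,x(I_t).$$

An edge $e\in B_t\setminus W$ is saturated, so (2) gives $c_e\le ns_e\le 2na/N^2\le a/m$. The values $\theta_e$ of these edges therefore sum to at most 1. So the right side above is at least

$$Y=\sum_{e\in B_t}\theta_e-3-\frac{24\,\delta\ln N}{a}\,x(I_t).$$

By (4), $\mathbf E[\mathbf 1_{\mathcal G}\exp(Y)]\le1$. Inequality (3) says that $Y>9\ln N$, and Markov's inequality completes the proof. ∎

As in [8], the simultaneous guarantee will use a different certificate at each scale. Ours are the sets $B_t$.

**Theorem 3.3** *Let the capacities be $\delta$-smooth, let $\alpha\in[1,\infty]$, and put $K=36\,\delta\ln N$. With probability at least $1-2N^{-2}$,*

$$\tau(x^\alpha)\le K\qquad\text{and}\qquad r(x^\alpha)\le2d^{1/\alpha}K .$$

**Proof:** First let $\alpha$ be finite. Apply Lemma 3.2 to all pairs $(a,t)$ of integer powers of 2 such that $a/(2n)<t\le2Na$ and $\bar c_e\exp(-N)\le a<2\bar c_e\exp(N)$ for some $e$. There are at most $m\cdot4N\cdot3N\le N^7$ pairs. So with probability at least $1-2N^{-2}$, we have $z\in\mathcal G$ and (3) fails for every pair. On this event we claim that

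$$y(I_t)\le K\,x(I_t)\quad\text{for every feasible }y\text{ and every power of two }t. \tag{5}$$

We may assume that $B_t$ is non-empty. Let $e^*$ be its edge of largest capacity, and let $a$ be the power of two in $[c_{e^*},2c_{e^*})$. Since $e^*$ is saturated, $a<2x(I_t)$ and $a<2nt$.

Let $\nu$ be the power of two in $[N,2N)$, and set $t'=\min\{t,\nu a\}$. Then $(a,t')$ is one of our pairs. Each flow in $I_t$ has rate at most $a$, so by (2) it has an edge of share at most $da<\nu a$. Hence $I_{t'}=I_t$. All edges of $B_{t'}$ have capacity at most $a$, so

$$y(I_t)\le\sum_{e\in B_{t'}}c_e\le\big(24\,\delta\ln N+2(3+9\ln N)\big)\,x(I_t)\le K\,x(I_t).$$

This proves (5). For large $t$, the set $I_t$ contains all flows, which gives $\tau(x)\le K$.

Next put $K'=2d^{1/\alpha}K$. Given $T>0$, choose a power of two $t\in(T/(2K),T/K]$. By (2), flows in $I_t$ satisfy $Kx_i<T$, and all other flows satisfy $K'x_i>T$. Therefore

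$$\sum_i\min\{y_i,T\}\le K\,x(I_t)+(n-|I_t|)\,T\le\sum_i\min\{K'x_i,T\}.$$

This is (1). So $P_k(y)\le K'P_k(x)$ for all $k$, and $r(x)\le K'$.

Finally, consider $\alpha=\infty$. The throughput and prefix inequalities hold with probability at least $1-2N^{-2}$ for each integer $\alpha$. With at least that probability they hold for infinitely many integers $\alpha$, and they then pass to the limit $x^\infty$. ∎

**Corollary 3.4** *Under Gaussian noise of size $\sigma\in(0,1]$, for each $\alpha\in[1,\infty]$, with probability at least $1-2N^{-2}$,*

$$\tau(x^\alpha)=O(\sigma^{-1}\log^{3/2}N)\qquad\text{and}\qquad r(x^\alpha)=O(d^{1/\alpha}\sigma^{-1}\log^{3/2}N).$$

*The implied constants are absolute.*

**Proof:** Let $\gamma=\sqrt{6\ln N}\le N$, and let $\mathcal G$ be the event that $|g_e|\le\gamma$ for all $e$. It fails with probability at most $m\exp(-\gamma^2/2)\le N^{-2}$. Take $\delta=2\gamma/\sigma$. On $\mathcal G$, lowering $z_e$ by $u_e\in[0,1/\delta]$ changes $\ln f$ by $g_eu_e/\sigma-u_e^2/(2\sigma^2)\ge-\delta u_e$. So the capacities are $\delta$-smooth. ∎

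**The factor $d^{1/\alpha}$:** Take a line of $d$ edges of nominal capacity 1, with one short flow on each edge and one long flow. The short flows force $l_e\ge c_e^{-\alpha}$, so the long flow receives at most $d^{-1/\alpha}\max_ec_e$. It is feasible to give every flow $\min_ec_e/2$. Under Gaussian noise, $\max_ec_e/\min_ec_e=\exp(O(\sqrt{\log d}))$ with high probability. Thus $r(x^\alpha)\ge d^{1/\alpha-o(1)}$. Noise repairs the throughput of proportional fairness, but not its treatment of long flows.

## 4 Tightness and Extensions

### 4.1 A network with low fair throughput

All our lower bounds for fixed routes come from one construction. Long flows consume the capacity that different parts of a line have in common. The differences between the parts are then consumed mostly by flows that each cross many parts.

**The line:** Let $b$ and $J$ be positive integers, and let $k$ be a power of two with $4^J\ge2k^3$. Take a line of $b4^J$ edges of nominal capacity 1. For $0\le j\le J$, cut it into $4^{J-j}$ equal *segments of level $j$*. Segments of level 0 are *blocks*, and every other segment has four children.

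Every route will be a union of segments of one level. To make these routes into paths, add a bypass edge beside each block. In our applications we choose the nominal capacities of the bypasses so large that, with probability at least $0.99$, each exceeds the total capacity of the line. They then constrain nothing, and we ignore them.

**The routes:** Put $k_j=\max\{1,k/2^j\}$. For $0\le h\le\log_2k_j$, each route of *class* $(j,h)$ consists of $L=k_j/2^h$ segments of level $j$.

- If $L=1$, every level-$j$ segment is a route.
- If $L\ge2$, partition the level-$j$ segments into groups of $8^{h+1}L$. Any $L$ segments from one group form a route.

The partition exists because $8^{h+1}L$ is a power of two and is at most $2k_j^3\le4^{J-j}$.

**The flows:** Rank the classes $q=1,2,\dots$ by increasing $j$, and within a level by decreasing $h$. Let $D_q$ be the number of class-$q$ routes through an edge, which is the same for all edges. Put $\mu_q$ flows on each route of class $q$, where

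$$\mu_1=1,\qquad\mu_q=16k_j^2\,\mu_{q-1}D_{q-1},$$

and $j$ is the level of class $q$. It follows that

$$\mu_{q-s}D_{q-s}\le16^{-s}\mu_q/k_j^2\qquad(1\le s<q). \tag{6}$$

We have $\ln D_q\le\ln\binom{8^{h+1}L}{L}=O((h+1)k_j/2^h)$. So the sum of $\ln(16k_j^2D_q)$ over the classes of level $j$ is $O(k_j)$. Hence $n\le2^{O(k+J)}$, while $m\le2b4^J$.

Let $c(Q)$ be the least capacity in segment $Q$. For $j<J$, let $\Delta_j$ be the root mean square of $c(Q)-c(\mathrm{parent}(Q))$ over the level-$j$ segments. Let $\Delta_J$ be the least capacity on the line.

**Lemma 4.1** *For all positive capacities on the line and all $\alpha\in[1,\infty]$,*

$$\sum_ix_i^\alpha\le\frac{6\cdot4^J}{k}\sum_{j=0}^J2^{-j}\Delta_j .$$

*The maximum throughput is at least $\sum_{\text{blocks }Q}c(Q)$.*

**Proof:** The second statement holds because each block is a route. For the first, it suffices to treat finite $\alpha$ and take a limit.

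For a level-$j$ segment $Q$, let $v_Q$ be $c(Q)$ minus the total rate of the flows of higher levels that use $Q$. Level-$j$ flows put a load of at most $v_Q$ on $Q$. Let $V_j$ be the root mean square of $v_Q$ over level $j$.

*Witness edges.* Let flow $i$ have class $q$ and level $j$. Define the price of a segment as the sum of its edge prices. Choose the most expensive level-$j$ segment $Q$ on $p_i$, and repeatedly pass to the most expensive child until a block is reached. Choose an edge of positive price in this block, and call it the *witness* of $i$. It is saturated.

A flow of class $q-s$ has level at least $j-s$. If it crosses the witness, it pays at least $w_i/(k_j4^s)$. Since $\alpha\ge1$, its rate is then at most $k_j4^sx_i$. The $\mu_q$ class-$q$ flows on the route of $i$ have equal rates, so $\mu_qx_i\le v_Q$. By (6), the classes ranked below $q$ put a load of at most

$$\sum_{s\ge1}\frac{16^{-s}\mu_q}{k_j^2}\cdot k_j4^sx_i=\frac{\mu_qx_i}{3k_j}\le\frac{v_Q}{3k_j} \tag{7}$$

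on the witness.

*Capacity left to the next level.* Let $P$ be a segment of level $j+1$, and apply (7) to a flow of that level whose route is $P$. Its witness is saturated and has capacity at least $c(P)$. So the flows of levels above $j$ put a load of at least $c(P)-v_P/3$ on the witness, and hence on every edge of $P$. Each child $Q$ of $P$ therefore satisfies $v_Q\le c(Q)-c(P)+v_P/3$. By the triangle inequality,

$$V_j\le\Delta_j+V_{j+1}/3\quad(j<J),\qquad V_J=\Delta_J. \tag{8}$$

*Throughput of one level.* For a level-$j$ segment $Q$, let $h(Q)$ be the least $h$ such that $Q$ contains the witness of a flow of class $(j,h)$. The class with $L=1$ ensures that $h(Q)$ exists.

Consider a class $(j,h)$ with $L\ge2$. Each of its groups has fewer than $L$ segments with $h(Q)>h$, since any $L$ of them would form a route with no witness. Consequently, for every $h$, at most an $8^{-h}$ fraction of the segments have $h(Q)=h$. The average of $4^{h(Q)}$ is thus at most 2.

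Divide the rate of each level-$j$ flow equally among its segments. Segment $Q$ receives at most $v_Q2^{h(Q)}/k_j$ from the classes with $h\le h(Q)$. By (7), it receives at most $v_Q/(3k_j)$ from the others. By Cauchy–Schwarz, the throughput of level $j$ is at most

$$\frac{4}{3k_j}\sum_Qv_Q2^{h(Q)}\le\frac{2\cdot4^{J-j}}{k_j}V_j\le\frac{2\cdot4^J}{k}\,2^{-j}V_j .$$

Finally, (8) gives $\sum_j2^{-j}V_j\le3\sum_j2^{-j}\Delta_j$. Summing over the levels proves the lemma. ∎

**Parameters:** Given a large size bound $N$, let $J=\lfloor\kappa_0\log N\rfloor$, and let $k$ be the largest power of two not exceeding $J$. For a small enough constant $\kappa_0>0$, the network has size at most $N$ for every $b\le4^J$. Fix $\kappa>0$ such that $N^{-\kappa}\ge2^{-J/2}$ for large $N$.

When the capacities on the line are i.i.d., let $Z_s$ be the minimum of the first $s$ terms of an i.i.d. sequence with the same law. Jensen's inequality gives

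$$\mathbf E\Delta_j\le\|Z_{b4^j}-Z_{b4^{j+1}}\|_2\quad(j<J),\qquad\mathbf E\Delta_J\le\mathbf EZ_b, \tag{9}$$

where $\|X\|_p=(\mathbf E|X|^p)^{1/p}$.

### 4.2 The Gaussian bound is tight

**Theorem 4.2** *For every large $N$ there is a network of size at most $N$ with the following property. Under Gaussian noise of size $\sigma\in[N^{-\kappa},1]$, with probability at least $1/2$, all $\alpha\in[1,\infty]$ satisfy*
$$r(x^\alpha)\ge\tau(x^\alpha)=\Omega(\sigma^{-1}\log^{3/2}N).$$

**Proof:** Take $b=4^J$. Write $Z_s=\exp(\sigma Y_s)$, where $Y_s$ is the minimum of $s$ standard Gaussians. Let $\Phi$ be the Gaussian distribution function. For $s\ge b$, define $\beta_s=\Theta(\sqrt{\log s})$ by $\Phi(-\beta_s)=1/s$.

Comparing integrands shows that $\Phi(-\beta_s-u)\le\exp(-\beta_su)/s$ for $u\ge0$. This implies

$$\Pr[Y_s<-\beta_s-u]\le\exp(-\beta_su),\qquad\beta_{4s}-\beta_s\le\frac{\ln4}{\beta_s},\qquad\Phi'(-\beta_s)\ge\frac{\beta_s}{s}.$$

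The function $H=-\ln(1-\Phi)$ is non-negative and convex, and $H'\ge\Phi'$. Therefore

$$\Pr[Y_s>-\beta_s+u]=\exp\big(-sH(-\beta_s+u)\big)\le\exp(-\beta_su).$$

These estimates give $\|Y_s-Y_{4s}\|_4=O(1/\sqrt J)$ for all $s\ge b$. With $\omega=\exp(-\sigma\beta_b)$, they also give $\|Z_b\|_4=O(\omega)$. Since $0\le Z_s-Z_{4s}\le\sigma Z_b(Y_s-Y_{4s})$, Cauchy–Schwarz yields $\|Z_s-Z_{4s}\|_2=O(\omega\sigma/\sqrt J)$.

By (9), the upper bound in Lemma 4.1 has expectation

$$O\Big(\frac{4^J\omega}{k}\Big(\frac{\sigma}{\sqrt J}+2^{-J}\Big)\Big)=O\big(4^J\omega\,\sigma J^{-3/2}\big).$$

With probability at least $3/4$, it is at most four times its expectation.

On the other hand, the blocks independently satisfy $c(Q)\ge\omega$, each with probability $(1-1/b)^b\ge1/4$. So the maximum throughput is at least $4^J\omega/8$ with probability $1-o(1)$. Since $J=\Theta(\log N)$, the theorem follows. ∎

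### 4.3 Throttling for fairness

Suppose now that the capacities $\bar c_e$ are exact. An *$\varepsilon$-throttling* runs edge $e$ at capacity $c_e=\xi_e\bar c_e$, where the $\xi_e$ are i.i.d. with values in $[1-\varepsilon,1]$. Their law may depend on $\varepsilon$ and $N$, but not otherwise on the network. The edges need no communication to do this. In this subsection, $\tau$ and $r$ are measured against the *unthrottled* network.

**Theorem 4.3** *Let $0<\varepsilon\le1/2$.*

1. *Let $\ln\xi_e$ have density proportional to $\exp(\delta\zeta)$ on $\zeta\in[-\varepsilon,0]$, where $\delta=4\varepsilon^{-1}\ln N$. For each $\alpha\in[1,\infty]$, with probability at least $1-2N^{-2}$,*
$$\tau(x^\alpha)=O(\varepsilon^{-1}\log^2N)\qquad\text{and}\qquad r(x^\alpha)=O(d^{1/\alpha}\varepsilon^{-1}\log^2N).$$
*The smallest rate in $x^\infty$ is always at least $1-\varepsilon$ times the best possible.*

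2. *Let $N$ be large and $\varepsilon\ge N^{-\kappa}$. For every law on $[1-\varepsilon,1]$ there is a network of size at most $N$ on which, with probability at least $1/2$, all $\alpha\in[1,\infty]$ satisfy $\tau(x^\alpha)=\Omega(\varepsilon^{-1}\log^2N)$.*

**Proof:**

1. Let $\mathcal G$ be the event that $\ln\xi_e\in[-\varepsilon+1/\delta,0]$ for all $e$. It fails with probability at most $2m/(N^4-1)\le N^{-2}$. Both conditions of Definition 3.1 hold on $\mathcal G$, so Theorem 3.3 applies. If $y$ is feasible without throttling, then $(1-\varepsilon)y$ is feasible with it. This costs at most a factor 2 in the ratios, and it also proves the statement about the smallest rate.

2. Write $\Pr[\xi_e>u]=\exp(-H_u)$. We have
$$Z_s-Z_{4s}=\int_{1-\varepsilon}^1\mathbf 1[Z_{4s}\le u<Z_s]\,du .$$
The event in the integrand has probability at most $3sH_u\exp(-sH_u)$, read as zero if $H_u=\infty$. The square roots of these bounds, summed over $s=1,4,16,\dots$, total $O(1)$ uniformly in $H_u$. Minkowski's inequality therefore gives
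$$\sum_{i\ge0}\|Z_{4^i}-Z_{4^{i+1}}\|_2=O(\varepsilon).$$
By (9) and averaging, some $b\in\{1,4,\dots,4^{J-1}\}$ has
$$\sum_{j=0}^J2^{-j}\,\mathbf E\Delta_j=O(\varepsilon/J+2^{-J})=O(\varepsilon/J).$$
By Lemma 4.1 and Markov's inequality, with probability at least $3/4$ all the fair throughputs are $O(4^J\varepsilon/J^2)$. The unthrottled maximum is at least $4^J$. ∎

### 4.4 Where noise does not help

**Bounded density:** Many smoothed bounds require only an upper bound on the noise density [2]. That is not enough here. Let the capacities on the line of Section 4.1 be independent and uniform in $[1/2,1]$, and take $b=2^J$. Then $\|Z_s-Z_{4s}\|_2\le\|Z_s-1/2\|_2\le1/s$. By (9), the bound in Lemma 4.1 has expectation $O(2^J)$, while the maximum throughput is at least $4^J/2$. So with probability at least $1/2$, we have $\tau(x^\alpha)\ge N^{\Omega(1)}$ for all $\alpha\in[1,\infty]$. Long segments recover the lower endpoint of the distribution almost exactly, and this restores the ties between capacities.

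**Multi-path routing:** The restriction to fixed routes is also necessary. In the line of Section 1.2, replace each edge by a bundle of $d^4$ parallel edges of nominal capacity $d^{-4}$, and let flows split freely within bundles. Under Gaussian noise, the total capacities of the bundles have a common mean in $[1,2]$ and variance $O(d^{-4})$. By Chebyshev's inequality, all are within $1/d$ of this mean with probability $1-O(1/d)$. Max-min fairness then gives each of the $2d$ flows a rate of $O(1/d)$, while the maximum throughput is $\Omega(d)$. Hence $\tau(x^\infty)=\Omega(N^{1/5})$.

## References

[1] Y. Bai, U. Feige, P. Gölz, and A. D. Procaccia. Fair allocations for smoothed utilities. *ACM Conference on Economics and Computation*, 2022.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[3] D. Bertsekas and R. Gallager. *Data Networks*. Prentice-Hall, 1987.

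[4] D. Bertsimas, V. F. Farias, and N. Trichakis. The price of fairness. *Operations Research*, 59(1):17–31, 2011.

[5] D. Bertsimas, V. F. Farias, and N. Trichakis. On the efficiency-fairness trade-off. *Management Science*, 58(12), 2012.

[6] L. Buzna and R. Carvalho. Controlling congestion on complex networks: fairness, efficiency and network structure. *Scientific Reports*, 7:9152, 2017.

[7] Y. Cao, Y. Ding, and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339, 2023.

[8] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *ACM Symposium on Theory of Computing*, 2006.

[9] X. Deng, Y. Gao, and J. Zhang. Smoothed and average-case approximation ratios of mechanisms: beyond the worst-case analysis. arXiv:1705.07200, 2017.

[10] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4), 2006.

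[11] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[12] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49:237–252, 1998.

[13] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing*, 36(3):657–680, 2006.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *ACM Symposium on Parallelism in Algorithms and Architectures*, 2013.

[15] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5), 2000.

[16] T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, 274, 2007.

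[17] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[18] A. Tang, J. Wang, and S. H. Low. Counter-intuitive throughput behaviors in networks under end-to-end control. *IEEE/ACM Transactions on Networking*, 14(2), 2006.
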